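# Agreement-on-the-Line in Kernel Regression and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic difficulty in deploying a model under covariate shift is that its new error cannot be measured without new labels. Experiments suggest a way around this. The out-of-distribution *disagreement* between models is a linear function of their in-distribution disagreement in the same cases in which their *errors* are linearly related, and the two lines coincide. Existing theory treats Gaussian data and recovers this phenomenon only in part. We study kernel ridge regression and kernel gradient flow on general data, under any shift with a bounded density ratio. For every target with a power-law learning curve, we prove that agreement-on-the-line implies accuracy-on-the-line with the same slope, even when only nearby checkpoints of two training runs are compared. The converse holds for generic targets, for which both properties are equivalent to one model-independent condition on the shift, but it fails for some targets. We extend the first implication to the 0–1 loss for ridge classifiers with generic targets. On the sphere we prove the equivalence for both losses and compute the slopes.

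## 1 Introduction

Models are routinely tested on inputs whose distribution differs from that of their training data. Although the resulting loss of accuracy is hard to anticipate, it is remarkably regular. Across architectures, sample sizes and training times, out-of-distribution accuracy is often a linear function of in-distribution accuracy (Recht et al., 2019; Miller et al., 2021). This is called *accuracy-on-the-line*. The slope depends on the shift, and measuring it directly requires labels from the shifted distribution.

Baek et al. (2022) observed that the line can be found without such labels. The agreement between pairs of neural networks follows a linear trend when, and seemingly only when, their accuracy does, and the two trends match. This phenomenon, *agreement-on-the-line*, yields both an estimate of the shifted error and a label-free check of its reliability.

Why it should hold has remained an open question. Comparing two models cancels the mistakes they share, so disagreement appears to be blind to a large part of the error. Exact calculations for random feature regression support this concern: the two lines are parallel but in general distinct (Lee et al., 2023).

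We resolve the question for regularized kernel methods with power-law learning curves, a class that includes early-stopped wide networks in the lazy regime (Jacot et al., 2018). Two mechanisms are at work. First, the mean predictor is analytic in the training time and converges to the target. A linear relation among nearby checkpoints therefore continues all the way to the target, where disagreement becomes error. Second, for generic targets, the bias and the variance average the same sequence of coefficients, and a Tauberian argument transfers a limit from one average to the other.

### 1.1 Summary of contributions

After describing the setup in Sec. 2, we work through a simple example in Sec. 3 and define the two lines in Sec. 4. We then:

1. Prove that agreement-on-the-line implies accuracy-on-the-line, with the same slope, for every fixed target with a power-law learning curve. The implication tolerates small deviations and gives a consistent estimate of the shifted error (Sec. 5.2);
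2. Show that, for generic targets, both properties are equivalent to the Cesàro convergence of the overlap coefficients of the shift. Retraining a single algorithm then determines the line for all models (Sec. 5.3);
3. Establish the first implication for classification. For dot-product kernels on the sphere, we characterize when both lines hold for either loss. They hold for *every* bounded shift when the smoothness of the kernel matches that of the target (Sec. 6);
4. Give counterexamples showing that the first implication fails when the learning curve plateaus, and that the converse fails for some targets (Sec. 7).

### 1.2 Related work

Tripuraneni et al. (2021) prove that the errors of ridgeless random feature models on Gaussian data lie on a line as the width varies. We use two ideas from their work: a shift acts on a random target only through *overlap coefficients*, and a correlation inequality orders the slopes. A related overlap matrix appears in Canatar et al. (2021). Other accounts of accuracy-on-the-line are given by Mania and Sra (2020), Miller et al. (2021) and LeJeune et al. (2024). Ma et al. (2023) and Patil et al. (2024) study the risk of ridge regression under shift.

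Two works on agreement are closest to ours. Lee et al. (2023) compute the disagreement of random feature models on Gaussian data. In the overparameterized ridgeless regime they find the slope of the error line, but in general not its intercept. Baek et al. (2025) consider Gaussian classes and linear classifiers that interpolate between a random vector and the Bayes classifier, and they relate the residuals of the two trends. Our results concern models trained on finite samples, with non-Gaussian inputs and nonlinear targets. Disagreement has also been tied to error under a calibration assumption (Jiang et al., 2022) and used for upper bounds (Rosenfeld and Garg, 2023).

On the technical side, our linearization follows the operator approach of Caponnetto and De Vito (2007), with gradient flow handled by a contour integral as in Li et al. (2024). The Tauberian step is a variant of Karamata's theorem (Bingham et al., 1987). The calculation on the sphere is a rigorous form of the equivalent-kernel approximation (Silverman, 1984; Sollich and Williams, 2005) and is related to the eigenvalue asymptotics of Widom (1963).

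## 2 Preliminaries

### 2.1 Problem setup and notation

We observe i.i.d. pairs with $x_i\sim P$ and $y_i=f^*(x_i)+\varepsilon_i$, where the noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of the inputs and $\sigma>0$. The shifted input distribution is $Q$.

Let $k$ be a bounded kernel with a separable reproducing kernel Hilbert space $\mathcal H$. Write $k_x=k(x,\cdot)$ and $\Sigma=\mathbb E_P[k_x\otimes k_x]$. The integral operator $T$ of $k$ on $L^2(P)$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with orthonormal eigenfunctions $\varphi_i$. The *overlap coefficients* of the shift are
$$r_i=\int\varphi_i^2\,dQ .$$

A *model* is a triple $h=(\psi,t,S)$, where $t>0$ and $S$ indexes $n=|S|$ training examples. Its predictor is
$$f_h=\frac{I-\psi(t\Sigma_S)}{\Sigma_S}\,\frac1n\sum_{i\in S}y_ik_{x_i},\qquad \Sigma_S=\frac1n\sum_{i\in S}k_{x_i}\otimes k_{x_i}.$$
We consider two algorithms. The choice $\psi(u)=1/(1+u)$ is ridge regression with penalty $1/t$, and $\psi(u)=e^{-u}$ is gradient flow run for time $t$. Primes denote a second model, whose training set may overlap the first in any way. For $R\in\{P,Q\}$, define
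$$\mathrm{Err}_R(h)=\int(f_h-f^*)^2\,dR,\qquad \mathrm{Dis}_R(h,h')=\int(f_h-f_{h'})^2\,dR .$$
Errors are thus measured against noiseless test labels. We write $\lesssim$ and $\asymp$ for relations that hold up to constants independent of the models.

### 2.2 Assumptions

**Assumption 1.** The density ratio $w=dQ/dP$ is bounded.

**Assumption 2.** $\lambda_i\asymp i^{-\alpha}$ for some $\alpha>1$, and $f^*=\sum_i\theta_i\varphi_i$ in $L^2(P)$.

**Assumption 3.** For some $\tau\in(0,2)$, the tail $M(\lambda)=\sum_{\lambda_i\le\lambda}\theta_i^2$ satisfies $M(\lambda)\asymp\lambda^\tau$ as $\lambda\to0$.

Assumptions 1 and 2 are in force throughout. Let
$$F(t)=\operatorname*{ess\,sup}_x\,\langle k_x,(\Sigma+1/t)^{-1}k_x\rangle .$$
A sequence of models is *admissible* if $t\to\infty$ and $F(t)\log t/n\to0$. We always have $F(t)\lesssim t$, and $F(t)\lesssim t^{1/\alpha}$ if the eigenfunctions are uniformly bounded. We usually suppress the index of the sequence.

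The scale of a model's error is
$$\mathcal E_h=b(t)+t^{1/\alpha}/n,\qquad b(t)=\|(I+tT)^{-1}f^*\|_{L^2(P)}^2 .$$
Both algorithms satisfy $\psi(u)\le1/(1+u)$ and $1-\psi(u)\le2u/(1+u)$. Summing over dyadic ranges of eigenvalues gives
$$\sum_i\min(1,t\lambda_i)\asymp\sum_i(1-\psi(t\lambda_i))^2\asymp t^{1/\alpha},\tag{1}$$
and, under Assumption 3,
$$\|\psi(tT)f^*\|_{L^2(P)}^2\asymp b(t)\asymp t^{-\tau}.\tag{2}$$

### 2.3 Two families of random targets

**Definition 2.1.** A *generic target* has $\theta_i=\lambda_i^{s/2}g_i$, where the $g_i$ are independent standard Gaussians and $1/\alpha<s\le2$.

The case $s=1$ is a draw from the Gaussian process with covariance $k$. By the strong law of large numbers and summation by parts, Assumption 3 holds almost surely with $\tau=s-1/\alpha$.

**Definition 2.2.** In the *spherical setting*, inputs lie on $\mathbb S^d$, which carries the uniform distribution $\mu$. The distributions $P$ and $Q$ have densities $p$ and $q$, with $p$ continuous and positive and $q$ bounded. Each model uses one of finitely many dot-product kernels. Their eigenvalues on spherical harmonics of degree $\ell$ are positive and satisfy $\kappa_\ell\sim c\,\ell^{-\alpha d}$, where $c>0$ may depend on the kernel. The target is a centered isotropic Gaussian field with covariance eigenvalues $c_\ell\sim c'\ell^{-\beta d}$, where $c'>0$ and $1<\beta\le2\alpha$. We set
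$$\tau=(\beta-1)/\alpha,\qquad\tau_0=(\alpha-1)/\alpha .$$

For example, the Laplace kernel has $\alpha=1+1/d$, which is also the decay exponent of ReLU neural tangent kernels of every depth (Bietti and Bach, 2021).

## 3 Motivating example: series estimation

Consider a generic target and the idealized estimator $\sum_{i\le D}(\theta_i+\sigma n^{-1/2}\xi_i)\varphi_i$, where the $\xi_i$ are independent standard Gaussians. Comparing two independent runs, and averaging over the target and the noise, gives
$$\mathbb E\,\mathrm{Dis}_Q=\frac{2\sigma^2}{n}\sum_{i\le D}r_i,\qquad \mathbb E\,\mathrm{Err}_Q=\frac{\sigma^2}{n}\sum_{i\le D}r_i+\sum_{i>D}\lambda_i^sr_i .$$
The same formulas hold for $P$ with $r_i=1$. The disagreement involves only modes $i\le D$, while the bias involves only modes $i>D$. At any one value of $D$, neither constrains the other. A trend across values of $D$ does constrain the bias.

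**Proposition 3.1.** If $\mathbb E\,\mathrm{Dis}_Q/\mathbb E\,\mathrm{Dis}_P\to a$ as $D\to\infty$, then $\mathbb E\,\mathrm{Err}_Q/\mathbb E\,\mathrm{Err}_P\to a$, uniformly in $n$.

*Proof.* The hypothesis says that $A_D=\sum_{i\le D}(r_i-a)$ is $o(D)$. Summation by parts gives
$$\sum_{i>D}\lambda_i^s(r_i-a)=-\lambda_{D+1}^sA_D+\sum_{i>D}(\lambda_i^s-\lambda_{i+1}^s)A_i=o\Big(\sum_{i>D}\lambda_i^s\Big).$$
Hence the ratios of the biases and of the variances both tend to $a$. ∎

## 4 Definition of the two lines

Errors vanish along admissible sequences, so the lines pass through the origin and deviations should be measured relative to the error.

**Definition 4.1.** A class of admissible sequences has *accuracy-on-the-line with slope $a$* if every member satisfies
$$\mathrm{Err}_Q(h)-a\,\mathrm{Err}_P(h)=o_{\mathbb P}(\mathrm{Err}_P(h)).$$
It has *agreement-on-the-line with slope $a$* if every two members satisfy
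$$\mathrm{Dis}_Q(h,h')-a\,\mathrm{Dis}_P(h,h')=o_{\mathbb P}(\mathrm{Err}_P(h)+\mathrm{Err}_P(h')).$$

Since $\mathrm{Dis}_P(h,h')\le2\mathrm{Err}_P(h)+2\mathrm{Err}_P(h')$, the second relation follows from the label-free statement $\mathrm{Dis}_Q/\mathrm{Dis}_P\to a$. Sec. 3 also suggests a notion of slope that refers to no algorithm or target.

**Definition 4.2.** The shift has *mean overlap $a$* if $D^{-1}\sum_{i\le D}r_i\to a$ as $D\to\infty$.

## 5 Agreement and accuracy in kernel regression

### 5.1 Asymptotic error and disagreement

Write $e_h=\psi(tT)f^*$, and define
$$B_R(h,h')=\int e_he_{h'}\,dR,\qquad V_Q(h,h')=\sigma^2\frac{|S\cap S'|}{nn'}\sum_i\big(1-\psi(t\lambda_i)\big)\big(1-\psi'(t'\lambda_i)\big)r_i .$$
Define $V_P$ in the same way with $r_i=1$.

**Theorem 5.1.** For admissible sequences $h,h'$ and $R\in\{P,Q\}$,
$$\int(f_h-f^*)(f_{h'}-f^*)\,dR=B_R(h,h')+V_R(h,h')+o_{\mathbb P}(\mathcal E_h+\mathcal E_{h'}).$$

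Expanding squares gives all errors and disagreements. In particular, under Assumption 3, $\mathrm{Err}_P(h)\asymp\mathcal E_h$ with probability tending to one.

### 5.2 Agreement-on-the-line implies accuracy-on-the-line

A model that is far better than the others can stand in for the labels. The following theorem needs no such model. Two runs on slightly different data, observed over an arbitrarily short window of time, are enough.

**Theorem 5.2.** Suppose Assumption 3 holds. Fix $\eta\in(0,1)$, an algorithm $\psi$, and an admissible sequence $h=(\psi,t,S)$. Let $|S'|=n$ and $|S\cap S'|\le(1-\eta)n$. Consider the class of sequences $(\psi,ut,S)$ and $(\psi,ut,S')$ with $u\in[1,1+\eta]$. If this class has agreement-on-the-line with slope $a$, then it has accuracy-on-the-line with slope $a$.

More generally, suppose every two members satisfy $|\mathrm{Dis}_Q-a\,\mathrm{Dis}_P|\le\epsilon\,\mathcal E_h$ with probability tending to one, for a sufficiently small $\epsilon>0$. Then, with probability tending to one, each member satisfies
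$$|\mathrm{Err}_Q-a\,\mathrm{Err}_P|\le C\,(\log(1/\epsilon))^{-\tau/4}\,\mathcal E_h,$$
where $C$ does not depend on $\epsilon$.

**Corollary 5.1.** If the class in Thm. 5.2 has agreement-on-the-line and $h'=(\psi,(1+\eta)t,S')$, then
$$\mathrm{Err}_Q(h)=\left(\frac{\mathrm{Dis}_Q(h,h')}{\mathrm{Dis}_P(h,h')}+o_{\mathbb P}(1)\right)\mathrm{Err}_P(h).$$

The right-hand side involves no labels from $Q$.

### 5.3 Equivalence for generic targets

For generic targets the converse also holds, and different training times need not be compared.

**Theorem 5.3.** Suppose $\lambda_i\sim c\,i^{-\alpha}$ and the target is generic. Fix either algorithm and an admissible schedule $n(t)=O(t^s)$. For almost every target, and every $a$, the following are equivalent.

- **(a)** Two runs on disjoint samples of size $n(t)$ satisfy $\mathrm{Dis}_Q/\mathrm{Dis}_P\to a$ in probability as $t\to\infty$.
- **(b)** For each of the sample sizes $n(t)$ and $2n(t)$, $\mathrm{Err}_Q/\mathrm{Err}_P\to a$ in probability as $t\to\infty$.
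- **(c)** The shift has mean overlap $a$.
- **(d)** The class of all admissible sequences has both accuracy-on-the-line and agreement-on-the-line with slope $a$.

The condition $n(t)=O(t^s)$ says that the variance is not negligible, as under rate-optimal tuning. Statement (a) concerns only the variance of one algorithm along one schedule. Nevertheless, it fixes the ratio of shifted to unshifted error for both algorithms and all admissible schedules, including those dominated by bias.

## 6 Classification and explicit slopes

We now classify $x$ by the sign of $f_h(x)$ and take the sign of $f^*(x)$ as its label. Training is unchanged. In this section the target is random, and errors and disagreements are averaged over the target and the label noise, conditionally on the training inputs. Def. 4.1 applies verbatim to these averages, for the squared loss or the 0–1 loss.

**Theorem 6.1.** Suppose the target is generic, $F(t)\lesssim t^{1/\alpha}$, and $\operatorname{Var}f^*(x)$ is bounded away from zero. Fix $\eta>0$ and an admissible sequence $h=(\psi,t,S)$ of ridge models. Suppose that the ridge models with parameter in $[t,(1+\eta)t]$ and sample size in $[n,(1+\eta)n]$ have agreement-on-the-line with slope $a$ for the 0–1 loss. Then the 0–1 errors satisfy $\mathrm{Err}_Q(h)/\mathrm{Err}_P(h)\to a$ in probability.

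On the sphere we can say exactly when the lines occur. Let $\gamma=1$ for the squared loss and $\gamma=1/2$ for the 0–1 loss, and define
$$\mathsf a(\vartheta)=\frac{\int q\,p^{-\vartheta}\,d\mu}{\int p^{1-\vartheta}\,d\mu}.$$

**Theorem 6.2.** In the spherical setting, consider either loss and the class of all admissible sequences. Accuracy-on-the-line with slope $a$ and agreement-on-the-line with slope $a$ are each equivalent to
$$\int(q-ap)\big(c\,p^{-\tau}+(1-c)\,p^{-\tau_0}\big)^{\gamma}\,d\mu=0\qquad\text{for all }c\in[0,1].\tag{3}$$
In particular, if $\beta=\alpha$, both hold for every $Q$, with slope $\mathsf a(\gamma\tau_0)$. For the squared loss and general $\beta$, both hold exactly when $a=\mathsf a(\tau)=\mathsf a(\tau_0)$.

When $\beta=\alpha$, every mean squared error and disagreement is spread over the sphere in proportion to $p^{-\tau_0}$, to leading order. The kernel, algorithm, training time and sample size affect only the total amount.

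**Proposition 6.1.** If $p$ is not constant and $q/p$ is a strictly decreasing function of $p$, then $\mathsf a$ is strictly increasing. In particular, $\mathsf a(\vartheta)>\mathsf a(0)=1$ for $\vartheta>0$.

*Proof.* Under the density proportional to $p^{1-\vartheta}$, the mean of $q/p$ is $\mathsf a(\vartheta)$. Its derivative is $-\operatorname{Cov}(q/p,\log p)$, which is positive by Chebyshev's association inequality. ∎

Shifts toward inputs that are rare in training therefore have slopes above one.

## 7 Analysis of the assumptions

We now give three counterexamples that delimit the results.

### 7.1 Learning curves with a plateau

Thm. 5.2 fails without Assumption 3. Let $P$ be uniform on two disjoint circles and let $Q$ be uniform on the first. On each circle take the eigenfunctions $2\cos(jx)$, $j\ge1$, with eigenvalues $j^{-2}$. The overlap coefficients equal 2 on the first circle and 0 on the second, so $V_Q=V_P$.

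Place the target on the first circle, with $\sum_{j\ge J}\theta_j^2=\log^{-2}(J+1)$, and let $n=\lceil\sqrt t\log^2t\rceil$. Splitting the sum over $j$ at $\sqrt t/\log t$ and $\sqrt t\log t$ shows that
$$B_P(h,h')\sim4/\log^2t\asymp\mathcal E_h$$
for every two members of the class in Thm. 5.2. Moreover $B_Q=2B_P$.

The bias cancels from all disagreements to leading order, so agreement lies on the line of slope 1. This relation is not vacuous, because $\mathrm{Dis}_P\asymp\mathcal E_h$ for disjoint samples. Yet $\mathrm{Err}_Q-\mathrm{Err}_P\asymp\mathcal E_h$.

The obstacle is a bias that all the models share and that further training barely reduces. The setting of Lee et al. (2023) has the same feature, since adding random features beyond the interpolation threshold leaves the ridgeless bias unchanged.

### 7.2 Accuracy-on-the-line without agreement-on-the-line

The converse of Thm. 5.2 fails for some targets. Let $P$ be uniform over triples $(x,\omega,m)$, where $x$ lies on the circle, $\omega\in\{\pm1\}$ and $m\in\{1,2,3\}$. Let $w=1+\omega$.

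Let $\varphi_{j,m}$ equal $\sqrt6\cos(jx)$ on the $m$th component and zero elsewhere. Take the eigenfunctions $\varphi_{j,m}$ and $\omega\varphi_{j,m}$, with eigenvalues $j^{-2}$ and $mj^{-2}$ respectively. All overlap coefficients equal 1, so $V_Q=V_P$. The target
$$f^*=\sum_{j,m}j^{-3/2}(1+z_m\omega)\varphi_{j,m}$$
satisfies Assumption 3 with $\tau=1$. For one algorithm run to times $t$ and $vt$, a Riemann sum in $y=t/j^2$ gives
$$B_Q-B_P=\frac{H_\psi(v)+o(1)}{2t},\qquad H_\psi(v)=\sum_mz_m\int_0^\infty\big[\psi(y)\psi(mvy)+\psi(my)\psi(vy)\big]dy .$$

Choose $z\in\mathbb R^3\setminus\{0\}$ to solve the two linear equations $H_\psi(1)=0$, one for each algorithm. Then all admissible sequences have accuracy-on-the-line with slope 1.

For gradient flow, $H_\psi(v)=\sum_mz_m[(1+mv)^{-1}+(m+v)^{-1}]$. This function is not identically zero, because different values of $m$ give different poles. If $v>0$, $H_\psi(v)\ne0$ and $n=\lceil t^2\rceil$, then
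$$\mathrm{Dis}_Q-\mathrm{Dis}_P=-(H_\psi(v)+o_{\mathbb P}(1))/t,$$
which rules out slope 1. Independent runs whose error is dominated by variance rule out every other slope.

### 7.3 Retraining alone can mislead

Outside the setting of Thm. 5.3, it is important to compare different training times. Take the spherical setting with $\beta\ne\alpha$, the squared loss, a shift as in Prop. 6.1, and ridge regression with $n=\lceil t^{\beta/\alpha}\rceil$.

By Lemma E.1, two independent runs have limiting disagreement ratio $\mathsf a(\tau_0)$. Their limiting error ratio lies strictly between $\mathsf a(\tau_0)$ and $\mathsf a(\tau)$. Both trends are linear along this schedule, but their slopes differ. Comparing different checkpoints would reveal that agreement does not lie on a single line.

## 8 Conclusion

For kernel methods with power-law learning curves, agreement-on-the-line is a valid certificate of accuracy-on-the-line under the squared loss, and it gives the correct slope. The two properties are equivalent for generic targets, but not for all targets. Analogous statements hold for classification with Gaussian targets, and on the sphere the slopes are explicit functions of the two densities.

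Our results concern fixed kernels, non-interpolating models and the limit of small error. They do not address feature learning or the probit-scale trends observed at moderate accuracy. The continuation argument needs only uniform analyticity in the training time and the absence of a plateau. It would be interesting to know which feature-learning dynamics have these properties.

## Appendix A. Proof of Theorem 5.1

Define
$$G_h(x,y)=\sum_i(1-\psi(t\lambda_i))\varphi_i(x)\varphi_i(y),\qquad Z_h=\frac1n\sum_{i\in S}\varepsilon_iG_h(\cdot,x_i).$$
As an operator on $L^2(P)$, $G_h$ has norm at most 1, and $\|G_h\|_{\rm HS}^2\lesssim t^{1/\alpha}$. Since $\sum_i\frac{t\lambda_i}{1+t\lambda_i}\varphi_i(x)^2\le F(t)$, we also have, almost everywhere,
$$|G_h(x,y)|\le2F(t),\qquad\|G_h(\cdot,y)\|^2\le2F(t).\tag{4}$$

**Lemma A.1.** Along an admissible sequence, $f_h-f^*=-e_h+Z_h+\Delta_h$, where
$$\mathbb E\big[\|\Delta_h\|_{L^2(P)}^2\mathbf 1_\Omega\big]=o(1)\,\mathcal E_h .$$
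The event $\Omega$ depends only on the training inputs and has probability tending to one. The factor $o(1)$ does not depend on $f^*$.

*Proof.* **Reduction to complex ridge parameters.** Let $\mathcal S=\{z:|z|\ge1,\ |\arg z|\le3\pi/4\}$. For $u\ge0$ and $z\in\mathcal S$, we have $|u+z|\gtrsim u+|z|$. Both algorithms can be written as
$$\frac{1-\psi(u)}u=\int\frac{m(dz)}{u+z},\qquad\psi(u)=\int\frac{z\,m(dz)}{u+z}.\tag{5}$$
For ridge regression, $m=\delta_1$. For gradient flow, $m(dz)=e^z\,dz/(2\pi iz)$ on the boundary of $\mathcal S$, oriented upward. All moments of $|m|$ are finite. By Minkowski's inequality, it suffices to treat ridge regression with penalty $\lambda=z/t$, with bounds polynomial in $|z|$.

**Concentration.** Let $U=(\Sigma+1/t)^{-1/2}$ and $E=U(\Sigma_S-\Sigma)U$. We use the intrinsic-dimension Bernstein inequality (Tropp, 2015, Ch. 7; Minsker, 2017). It states that independent centered self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le L$ and $\sum\mathbb EX_i^2\preceq V$ satisfy
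$$\mathbb P\Big(\Big\|\sum X_i\Big\|>\delta\Big)\le C\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-\delta^2/2}{\|V\|+L\delta/3}\Big)\quad\text{for }\delta\ge\|V\|^{1/2}+L/3 .$$
Take $L=F(t)/n$, $V=L\,U\Sigma U$ and $\delta=(F(t)\log t/n)^{1/4}\to0$. Since $\operatorname{tr}(U\Sigma U)\lesssim t^{1/\alpha}$, the event $\Omega=\{\|E\|\le\delta\}$ has probability tending to one.

**Linearization.** Let $J:\mathcal H\to L^2(P)$ be the inclusion. Put
$$f_\lambda=(\Sigma+\lambda)^{-1}J^*f^*,\qquad e_\lambda=f^*-Jf_\lambda=\lambda(T+\lambda)^{-1}f^* .$$
The ridge estimator equals $f_\lambda+(\Sigma_S+\lambda)^{-1}(\xi+\zeta)$, where
$$\xi=\frac1n\sum_{i\in S}\varepsilon_ik_{x_i},\qquad\zeta=\frac1n\sum_{i\in S}e_\lambda(x_i)k_{x_i}-\lambda f_\lambda .$$
The vector $\zeta$ is centered because $J^*e_\lambda=\lambda f_\lambda$. Therefore
$$\mathbb E\|U\zeta\|^2\le\frac{F(t)}n\|e_\lambda\|^2\lesssim|z|^2\frac{F(t)}n\,b(t),\qquad\mathbb E\|U\xi\|^2\lesssim\frac{t^{1/\alpha}}n .$$
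The operator $W=U(\Sigma+\lambda)U$ has a uniformly bounded inverse, and $\|JU\|\le1$. The term $J(\Sigma+\lambda)^{-1}\xi$ integrates against $m$ to give $Z_h$. The remainder is
$$JU\Big[(W+E)^{-1}U\zeta+\big((W+E)^{-1}-W^{-1}\big)U\xi\Big].$$
On $\Omega$ its norm is at most $C(\|U\zeta\|+\delta\|U\xi\|)$, which proves the lemma. ∎

*Proof of Thm. 5.1.* We treat $Q$; for $P$, set $w=1$. By Lemma A.1 and the Cauchy–Schwarz inequality, terms containing $\Delta_h$ or $\Delta_{h'}$ are negligible. The cross terms are also negligible, since
$$\mathbb E\langle we_h,Z_{h'}\rangle^2=\frac{\sigma^2}{n'}\|G_{h'}(we_h)\|^2\lesssim\frac{b(t)}{n'}=o(\mathcal E_h\mathcal E_{h'}).$$
Finally, let $A$ be the kernel of the operator $G_hwG_{h'}$. Then
$$\langle Z_h,wZ_{h'}\rangle=\frac1{nn'}\sum_{i\in S,\,j\in S'}\varepsilon_i\varepsilon_jA(x_i,x_j),$$
which has mean $V_Q(h,h')$. The sum over $i\ne j$ has second moment at most $2\sigma^4\|A\|_{\rm HS}^2/(nn')\lesssim t^{1/\alpha}/(nn')$. By (4), the sum over $i=j$ has variance $\lesssim F(t)\,t'^{1/\alpha}/(n^2n')$. Both bounds are $o(\mathcal E_h\mathcal E_{h'})$. ∎

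## Appendix B. Proof of Theorem 5.2

It suffices to prove the quantitative statement, since the first statement follows by letting $\epsilon\to0$. Every member of the class has error of order $\mathcal E_h$. Define
$$\mathsf B(u,v)=\frac1{\mathcal E_h}\int(w-a)\,[\psi(utT)f^*]\,[\psi(vtT)f^*]\,dP,$$
$$\mathsf V(u,v)=\frac{\sigma^2}{n\,\mathcal E_h}\sum_i(1-\psi(ut\lambda_i))(1-\psi(vt\lambda_i))(r_i-a),$$
and let $g_u(v)=\mathsf B(u,u)-2\mathsf B(u,v)+\mathsf B(v,v)$.

**Separating bias and variance.** For any sequences $u,v$ in $[1,1+\eta]$, the hypothesis and Thm. 5.1 give
$$\limsup\big|g_u(v)+\mathsf V(u,u)+\mathsf V(v,v)-2\rho\,\mathsf V(u,v)\big|\le\epsilon .$$
This holds with $\rho=1$, for models trained on the same sample. It also holds with $\rho=|S\cap S'|/n\le1-\eta$. Subtracting the two relations gives $\limsup|\mathsf V(u,v)|\le\epsilon/\eta$, and hence $\limsup|g_u(v)|\le5\epsilon/\eta$.

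**Analytic continuation.** Fix the sequence $u$. The integral defining $\mathsf B$ is bilinear, so $g_u$ extends analytically to $\operatorname{Re}v>1/2$. For both algorithms, $|\psi(vy)|\le\psi(y\operatorname{Re}v)$ when $y\ge0$. By (2), $|g_u|\le C$ on this half-plane, uniformly along the sequence.

By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly. Its limit $g$ satisfies $|g|\le C$ on the half-plane and $|g|\le C\epsilon$ on $[1,1+\eta]$. The two-constants theorem gives $|g(K)|\le C\epsilon^{\omega(K)}$, where $\omega$ is the harmonic measure of that segment in the slit half-plane.

The function $\omega$ is positive and harmonic on $\operatorname{Re}v>1+\eta$. Harnack's inequality therefore gives $\omega(K)\ge c/K$ for $K\ge3$. Thus
$$\limsup|g_u(K)|\le C\epsilon^{c/K}.$$

**Reaching the target.** By (2) and the Cauchy–Schwarz inequality, $|\mathsf B(u,K)|+|\mathsf B(K,K)|\le CK^{-\tau/2}$. It follows that
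$$\limsup|\mathsf B(u,u)+\mathsf V(u,u)|\le C\big(\epsilon^{c/K}+K^{-\tau/2}+\epsilon\big).$$
Take $K=\sqrt{\log(1/\epsilon)}$ and apply Thm. 5.1. ∎

*Proof of Cor. 5.1.* It is enough to show that $\mathrm{Dis}_P(h,h')\gtrsim\mathcal E_h$ with probability tending to one. The variance part is at least $\eta V_P(h,h)\gtrsim t^{1/\alpha}/n$. For a large constant $K$, Assumption 3 bounds the bias part below:
$$\|e_h-e_{h'}\|^2\gtrsim M(K/t)-M(1/(Kt))\gtrsim t^{-\tau}.\qquad∎$$

## Appendix C. Proof of Theorem 5.3

Define signed measures on $(0,\infty)$ by
$$\nu_t=t^{-1/\alpha}\sum_i(r_i-a)\,\delta_{t\lambda_i}.$$
They satisfy $|\nu_t|([u,\infty))\lesssim u^{-1/\alpha}$. Hence they are vaguely precompact, and functions bounded by $\min(1,u^{s'})$ with $s'>1/\alpha$ are uniformly integrable against them.

Since $\lambda_i\sim ci^{-\alpha}$, the measures $|\nu_t|$ are dominated by measures with a nonatomic limit. So $\nu_t\to0$ vaguely if and only if $\nu_t([u,\infty))\to0$ for every $u>0$. The latter is equivalent to (c), because the multiplicity of $\lambda_i$ is $o(i)$.

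**(a) or (b) implies (c).** Along the schedule, $\mathcal E_h\asymp t^{1/\alpha}/n$. Under (a), the bias cancels from the disagreement. Under (b), it cancels when we subtract the relations for $n$ and $2n$. In either case, Thm. 5.1 gives $\int(1-\psi)^2d\nu_t\to0$. Replacing $t$ by $vt$ shows that every vague limit point $\nu$ satisfies
$$\int(1-\psi(vu))^2\,d\nu(u)=0\qquad\text{for all }v>0.\tag{6}$$

For ridge regression, the integrand equals $\int_0^\infty ye^{-y/v}u^2e^{-yu}\,dy$. Two applications of the uniqueness theorem for Laplace transforms give $\nu=0$.

For gradient flow, let $\Lambda(v)=\int ue^{-vu}d\nu(u)$. Differentiating (6) gives $\Lambda(v)=\Lambda(2v)$. Since $\Lambda(v)\to0$ as $v\to\infty$, we obtain $\Lambda=0$ and again $\nu=0$.

**(c) implies (d).** Order the two models so that $v=t'/t\ge1$. Then
$$|V_Q-aV_P|\le\frac{\sigma^2t^{1/\alpha}}n\left|\int(1-\psi(u))(1-\psi'(vu))\,d\nu_t(u)\right|,$$
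$$\mathbb E_{f^*}[B_Q-aB_P]=t^{-\tau}\int u^s\psi(u)\psi'(vu)\,d\nu_t(u).$$
The integrands are bounded by $\min(1,u)$ and $\min(1,u^s)$ respectively. They are equicontinuous on compact subsets of $(0,\infty)$, uniformly in $v\ge1$. Both integrals therefore tend to zero uniformly in $v$.

It remains to remove the expectation over the target. We have $B_R=g^\top DOD'g$, where $D=\operatorname{diag}(\lambda_i^{s/2}\psi(t\lambda_i))$ and $O_{ij}=\int\varphi_i\varphi_j\,dR$. The matrix $O$ has bounded operator norm. Since $s\le2$,
$$\operatorname{Var}B_R\lesssim\|D\|_F^2\,\|D'\|_{\rm op}^2\lesssim t^{-\tau}t'^{-s}=(tt')^{-\tau}\,t'^{-1/\alpha}.$$
On the grid $\{(1+\delta)^j\}_{j\ge0}$, the quantities $t'^{-1/\alpha}$ are summable over pairs $t\le t'$. Chebyshev's inequality and the Borel–Cantelli lemma give, almost surely,
$$B_R-\mathbb EB_R=o\big((tt')^{-\tau/2}\big)$$
on the grid.

Both algorithms satisfy $|u\,d\psi/du|\lesssim1/(1+u)$, so $\|\partial e_h/\partial\log t\|^2\lesssim b(t)$. Rounding $t$ and $t'$ to the grid therefore changes $B_R$ and its mean by $O(\delta(tt')^{-\tau/2})$. Letting $\delta\to0$ along a countable set extends the estimate to all pairs. Thm. 5.1 now gives (d).

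**(d) implies (a) and (b).** Statement (b) is a special case of (d). So is (a), because the two runs have $\mathrm{Dis}_P\asymp\mathcal E_h$ with probability tending to one. ∎

## Appendix D. Sign errors and the proof of Theorem 6.1

From now on $\mathcal E_h=t^{-\tau}+t^{1/\alpha}/n$. We regard the target as a model $*$ with $e_*=Z_*=0$ and $\mathcal E_*=0$, so that error is disagreement with $*$. Let $\varrho(x)^2=\operatorname{Var}f^*(x)$, and define the deterministic function
$$L_{h,h'}(x)=\mathbb E\big(e_h(x)-e_{h'}(x)\big)^2+\mathbb E\big(Z_h(x)-Z_{h'}(x)\big)^2 .$$
In the next lemma the two models may use different kernels.

**Lemma D.1.** Suppose the target is a centered Gaussian process with $\varrho$ bounded away from zero. Suppose also that each model satisfies
$$F(t)\lesssim t^{1/\alpha},\qquad\mathbb E\,b(t)\lesssim t^{-\tau},\qquad\int\big|\mathbb E[f^*(x)e_h(x)]\big|\,dP=o(t^{-\tau/2}).\tag{7}$$
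Then, up to $o_{\mathbb P}((\mathcal E_h+\mathcal E_{h'})^\gamma)$, the averaged disagreement under $R\in\{P,Q\}$ equals
$$\int L_{h,h'}\,dR\quad\text{for the squared loss},\qquad\frac1\pi\int\frac{\sqrt{L_{h,h'}}}{\varrho}\,dR\quad\text{for the 0–1 loss}.$$

*Proof.* Condition on the training inputs. The conditional mean of $Z_h(x)Z_{h'}(x)$ is
$$\frac{\sigma^2}{nn'}\sum_{i\in S\cap S'}G_h(x,x_i)G_{h'}(x,x_i).$$
By (4), its variance over the inputs, integrated in $x$, is $\lesssim(F(t)/n)^2\,t'^{1/\alpha}/n'\lesssim\mathcal E_h^2\mathcal E_{h'}$. The target and the noise are independent, so their cross terms vanish. Averaging Lemma A.1 over the target now gives
$$\int\Big|\mathbb E\big[(f_h(x)-f_{h'}(x))^2\mid\text{inputs}\big]-L_{h,h'}(x)\Big|\,dP=o_{\mathbb P}(\mathcal E_h+\mathcal E_{h'}).\tag{8}$$
This proves the claim for the squared loss.

Given the inputs, the variables $X=f^*(x)$, $Y=f_h(x)-X$ and $Y'=f_{h'}(x)-X$ are jointly centered Gaussian. We view them as vectors in $L^2$. Two such vectors have different signs with probability equal to their angle divided by $\pi$. If $\Pi$ is the projection orthogonal to $X$, then
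$$\left|\angle(X+Y,X+Y')-\frac{\|\Pi(Y-Y')\|}{\varrho}\right|\le C\,\frac{\|Y\|^2+\|Y'\|^2}{\varrho^2}.$$
When $\|Y\|,\|Y'\|\le\varrho/2$, this follows by expanding the two unit vectors to first order. Otherwise the right-hand side dominates both terms on the left. The right-hand side integrates to $O_{\mathbb P}(\mathcal E_h+\mathcal E_{h'})$, which is negligible.

Removing $\Pi$ changes the norm by at most $|\langle X,Y-Y'\rangle|/\varrho$. By (7) and Lemma A.1, this integrates to $o_{\mathbb P}((\mathcal E_h+\mathcal E_{h'})^{1/2})$. Finally, apply (8) and the inequality $|\sqrt y-\sqrt{y'}|\le\sqrt{|y-y'|}$. ∎

*Proof of Thm. 6.1.* The bound on $F$ gives $\sum_{\lambda_i\ge1/t}\varphi_i(x)^2\lesssim t^{1/\alpha}$. Dyadic summation then shows that $\varrho(x)\lesssim1$, $\mathbb Ee_h(x)^2\lesssim t^{-\tau}$ and $L_{h,*}(x)\lesssim\mathcal E_h$. Moreover,
$$\int\big|\mathbb E[f^*e_h]\big|\,dP=\sum_i\lambda_i^s\psi(t\lambda_i)\lesssim t^{-\tau}+t^{-1}\log t=o(t^{-\tau/2}),$$
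so Lemma D.1 applies. Since $\int L_{h,*}\,dP\asymp\mathcal E_h$, the pointwise bounds show that the 0–1 error under $P$ is of order $\sqrt{\mathcal E_h}$.

Compare $h$ with a ridge model that has parameter $vt$ and a disjoint sample of size $n/c$. The function $L_{h,h'}$ becomes
$$L(x;v,c)=\sum_i\varphi_i(x)^2\Big[\lambda_i^s\big(\psi(t\lambda_i)-\psi(vt\lambda_i)\big)^2+\frac{\sigma^2}n(1-\psi(t\lambda_i))^2+\frac{c\sigma^2}n(1-\psi(vt\lambda_i))^2\Big].$$
Set
$$\Gamma(v,c)=\mathcal E_h^{-1/2}\int(w-a)\,\varrho^{-1}\sqrt{L(x;v,c)}\,dP .$$
For each fixed $v$, this function is $\tfrac12$-Hölder in $c\ge0$, uniformly along the sequence, so rounding the sample size is harmless. By hypothesis, $\Gamma(v,c)\to0$ for $v\in[1,1+\eta]$ and $c\in[1/(1+\eta),1]$.

For each such $v$, the function $\Gamma$ is analytic and locally uniformly bounded on $\operatorname{Re}c>0$. Vitali's theorem and Hölder continuity give $\Gamma(v,0)\to0$.

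Now let $v=1+y$ with $|\arg y|<\pi/4$. For $u>0$,
$$\psi(u)-\psi(vu)=\frac u{1+u}\cdot\frac y{1+u+uy}.$$
The argument of this number lies between $0$ and $\arg y$, and its modulus is at most $2\psi(u)$. Thus $L(x;v,0)$ has positive real part and is $O(\mathcal E_h)$. Consequently $\Gamma(\cdot,0)$ is analytic and uniformly bounded on this sector. Vitali's theorem gives $\Gamma(K,0)\to0$ for every $K>1$.

By the triangle inequality,
$$\big|\sqrt{L(x;K,0)}-\sqrt{L_{h,*}(x)}\big|\lesssim(Kt)^{-\tau/2}.$$
Letting $K\to\infty$ and applying Lemma D.1 completes the proof. ∎

## Appendix E. Proof of Theorem 6.2

**Lemma E.1.** In the spherical setting, Assumption 2 and (7) hold. For admissible $h$, and $h'$ admissible or equal to $*$, there are numbers $A,A_0\ge0$ depending on the models such that, uniformly in $x$,
$$L_{h,h'}(x)=A\,p(x)^{-\tau}+A_0\,p(x)^{-\tau_0}+o(\mathcal E_h+\mathcal E_{h'}).$$
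The first term comes from $e_h-e_{h'}$ and the second from $Z_h-Z_{h'}$.

Suppose $h'=*$, or $h'$ differs from $h$ only in using time $2t$ and a disjoint sample of the same size. Then $A=C_1t^{-\tau}$ and $A_0=C_2t^{1/\alpha}/n$, where $C_1,C_2>0$ do not depend on $t$ or $n$.

*Proof.* Norms and inner products are now those of $L^2(\mu)$. Let $K$ be the kernel operator on this space, let $\mathsf p$ be multiplication by $p$, and write $p_x=p(x)$.

The operators $T=K\mathsf p$ and $\mathsf pK$ are boundedly similar to the positive operator $\mathsf p^{1/2}K\mathsf p^{1/2}$, which is injective. The harmonics of degree $\ell$ have dimension $N_\ell\sim C_d\,\ell^{d-1}$, so the min–max principle gives $\lambda_i\asymp i^{-\alpha}$. Comparing $P$ with $(\min p)\mu$ gives
$$F(t)\le\sum_\ell\frac{N_\ell\kappa_\ell}{\kappa_\ell\min p+1/t}\lesssim t^{1/\alpha}.$$

**Localization.** Fix $x$ and $\lambda=z/t$ with $z\in\mathcal S$. Let $Y_\ell$ be the zonal harmonic about $x$ with unit norm. Define
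$$g=(K\mathsf p+\lambda)^{-1}k_x,\qquad\bar g=(p_xK+\lambda)^{-1}k_x=\sum_\ell\bar g_\ell Y_\ell,\qquad\bar g_\ell=\frac{\sqrt{N_\ell}\,\kappa_\ell}{p_x\kappa_\ell+\lambda}.$$
We have $|\bar g_\ell|\lesssim\sqrt{N_\ell}\min(1,t\kappa_\ell)$, so $\|\bar g\|^2\lesssim t^{1/\alpha}$. Also $\bar g_{\ell+1}/\bar g_\ell\to1$ as $\ell\to\infty$, uniformly in $x$, $z$ and $t$.

The Gegenbauer recurrence reads $\langle x,y\rangle Y_\ell(y)=a_\ell Y_{\ell+1}(y)+a_{\ell-1}Y_{\ell-1}(y)$, with $a_\ell\to1/2$. Therefore
$$\int(1-\langle x,y\rangle)|\bar g(y)|^2d\mu(y)=\sum_\ell|\bar g_\ell|^2\Big(1-2a_\ell\operatorname{Re}\frac{\bar g_{\ell+1}}{\bar g_\ell}\Big)=o(t^{1/\alpha}).$$
For every $\delta>0$, uniform continuity gives $(p(y)-p_x)^2\le\delta+C_\delta(1-\langle x,y\rangle)$. Hence $u=(p-p_x)\bar g$ satisfies $\|u\|^2=o(t^{1/\alpha})$, uniformly in $x$ and $z$.

**Freezing the density.** The resolvent identity gives
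$$g-\bar g=-(K\mathsf p+\lambda)^{-1}Ku,\qquad v:=pg-p_x\bar g=\lambda(\mathsf pK+\lambda)^{-1}u .$$
Thus $\|g-\bar g\|+\|v\|\lesssim\|u\|$ and $\|Kv\|\lesssim|\lambda|\,\|u\|$.

We have $e_\lambda(x)=f^*(x)-\int pgf^*d\mu$. Replacing $pg$ by $p_x\bar g$ changes this by $\int vf^*d\mu$. Since $c_\ell\lesssim\kappa_\ell^{\beta/\alpha}$ and $\beta\le2\alpha$, Hölder's inequality gives
$$\mathbb E\Big|\int vf^*d\mu\Big|^2\lesssim\|K^{\beta/(2\alpha)}v\|^2\le\|Kv\|^{\beta/\alpha}\|v\|^{2-\beta/\alpha}\le|z|^2\,o(t^{-\tau}).$$

Integrating over $z$ with (5), we find that, up to $o(t^{-\tau/2})$ in root mean square,
$$e_h(x)=\sum_\ell\psi(tp_x\kappa_\ell)f^*_\ell(x).$$
Here the harmonic components $f_\ell^*(x)$ are independent, with variances $N_\ell c_\ell$. This proves the remaining parts of (7), because
$$\sum_\ell N_\ell c_\ell\psi(tp_x\kappa_\ell)^2\lesssim t^{-\tau},\qquad\sum_\ell N_\ell c_\ell\psi(tp_x\kappa_\ell)\lesssim t^{-\tau}+t^{-1}\log t .$$
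Likewise $G_h(x,\cdot)=\int g\,m(dz)$. Up to $o(\mathcal E_h+\mathcal E_{h'})$, we obtain
$$\mathbb E\big(e_h(x)-e_{h'}(x)\big)^2=\sum_\ell N_\ell c_\ell\big(\psi(tp_x\kappa_\ell)-\psi'(t'p_x\kappa'_\ell)\big)^2,$$
$$\mathbb E\,Z_h(x)Z_{h'}(x)=\frac{\sigma^2|S\cap S'|}{nn'\,p_x}\sum_\ell N_\ell\big(1-\psi(tp_x\kappa_\ell)\big)\big(1-\psi'(t'p_x\kappa'_\ell)\big).$$

**Scaling.** View $\sqrt{N_\ell c_\ell}\,\psi(tp_x\kappa_\ell)$ and $\sqrt{N_\ell}\,(1-\psi(tp_x\kappa_\ell))$ as step functions of $\ell\in(0,\infty)$. Replace $N_\ell$, $c_\ell$ and $\kappa_\ell$ by their power-law asymptotes. By dominated convergence in the variable $\ell/t^{1/(\alpha d)}$, the two functions change by $o(t^{-\tau/2})$ and $o(t^{1/(2\alpha)})$ in $L^2(d\ell)$, uniformly in $x$.

The sums may therefore be replaced by integrals. The substitution $\ell\mapsto p_x^{1/(\alpha d)}\ell$ extracts the factor $p_x^{-\tau}$ from the first expression and $p_x^{1/\alpha-1}=p_x^{-\tau_0}$ from the second. The remaining coefficients $A$ and $A_0$ are integrals of nonnegative quadratic forms. In the two special cases, the substitution $\ell\mapsto t^{1/(\alpha d)}\ell$ gives their stated values. ∎

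*Proof of Thm. 6.2.* The variance $\varrho^2$ is constant. By Lemmas D.1 and E.1,
$$\mathrm{Dis}_Q-a\,\mathrm{Dis}_P=C_\gamma\int(q-ap)\big(Ap^{-\tau}+A_0p^{-\tau_0}\big)^\gamma d\mu+o_{\mathbb P}\big((\mathcal E_h+\mathcal E_{h'})^\gamma\big),$$
where $C_\gamma>0$ is a constant. The case $h'=*$ gives the errors, and $\mathrm{Err}_P(h)\asymp\mathcal E_h^\gamma$ with probability tending to one. Hence (3) implies both lines.

Conversely, take $n=\lceil c_0t^{\beta/\alpha}\rceil$ with $c_0>0$, which is admissible because $\beta>1$. In either special case of Lemma E.1, $A+A_0\asymp\mathcal E_h$ and
$$\frac{A}{A+A_0}\to\frac{C_1}{C_1+C_2/c_0}.$$
This limit ranges over $(0,1)$ as $c_0$ varies. So either line implies (3) for $c\in(0,1)$, and the endpoints follow by continuity. The final two statements of the theorem are special cases of (3). ∎
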